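# The Burn-in Time of LSPE(λ): Sharp Lower Bounds in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** On-policy LSPE(λ) with decreasing stepsizes can overshoot its limit by a stretched exponential in the number $M$ of features, with probability tending to one, even for orthonormal features and a chain that mixes in a bounded number of steps. We find the exact exponents. For stepsizes of order $1/n$, the worst-case sample complexity is $\exp(\Theta(M^{1/2}))$ for Markov samples and $\exp(\widetilde\Theta(M^{1/3}))$ for independent samples (the latter for $\lambda<1$).

## 1. Introduction

LSPE(λ) evaluates a policy by repeatedly moving its weight vector $r_n$ towards a least squares fit to all the data seen so far. Its convergence was established in [1, 2], and with a suitable constant stepsize it has the same asymptotic rate as LSTD(λ) [3]. Chandak, Borkar and Dolhare [4] gave a concentration bound for decreasing stepsizes, valid from a time $n_0$ on. That bound contains the random quantity $\|r_{n_0}\|$. They suggest combining it with a sample complexity bound from time zero, and note that none seems to be available.

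This article determines how good such a bound can be as a function of the dimension $M$. We give two examples in which the iterates become very large before $M$ samples have been seen, and then shrink only as fast as the stepsizes allow. Matching upper bounds show that both examples are extremal, the second up to logarithms. For stepsizes of order $n^{-\mu}$ with $1/2<\mu<1$, the worst-case sample complexity is of order $M^{1/(2\mu(1-\mu))}$, which is more than quadratic. For $\mu=1$ it is superpolynomial, even with independent states. LSTD(λ) needs only $O(M\log^2M)$ samples on the same problems.

Guarantees polynomial in the problem parameters are known for LSTD [5, 6] and for TD learning [7, 8]. Recent sharpness results for concentration in stochastic approximation [9, 10] concern the dependence on time and confidence. The effect of having about as many features as data has been studied for LSTD in [11]. Our examples use transitions from small features to large ones, which is the classical cause of off-policy divergence [12]. Geometric error amplification also underlies the offline lower bounds of [13]. Here, however, the data are on-policy and the mean iteration is a Euclidean contraction. We know of no earlier lower bound of this kind for LSPE(λ).

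Section 2 states the results. Section 3 proves them from four lemmas collected in Section 3.1. Section 4 deduces the sample complexity, and Section 5 concludes. Appendix A recalls standard inequalities, and Appendix B proves the lemmas.

## 2. Background and Main Results

Let $\{X_n\}$ be a finite irreducible Markov chain with stationary law $\pi$. State $i$ has a cost $k(i)$ and a feature vector $\varphi(i)\in\mathbb R^M$. Write $\varphi_t=\varphi(X_t)$, $k_t=k(X_t)$ and $\mathcal F_n=\sigma(X_0,\dots,X_n)$. Fix $\alpha\in(0,1)$, $\lambda\in[0,1]$ and $\varrho>0$, and put $q=\alpha\lambda$, with $0^0=1$. The algorithm, as in [4], is
$$r_{n+1}=r_n+a(n)B_n^{-1}(A_nr_n+b_n),\tag{2.1}$$
where $z_j=\sum_{t=0}^jq^{j-t}\varphi_t$ and
$$B_n=\frac{\varrho I+\sum_{j=0}^n\varphi_j\varphi_j^T}{n+1},\qquad A_n=\frac{\sum_{j=0}^nz_j(\alpha\varphi_{j+1}-\varphi_j)^T}{n+1},\qquad b_n=\frac{\sum_{j=0}^nz_jk_j}{n+1}.$$
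Its limit $r^*$ solves $Ar^*+b=0$, where
$$A=\sum_{j\ge0}q^j\,\mathbb E_\pi[\varphi_0(\alpha\varphi_{j+1}-\varphi_j)^T],\qquad b=\sum_{j\ge0}q^j\,\mathbb E_\pi[\varphi_0k_j].$$

We fix $\mu\in(1/2,1]$ and a sequence $a(n)\in(0,1)$ with $a(n)\asymp(n+1)^{-\mu}$. Every such sequence is admissible in [4]. Set
$$S(n_0,n)=\sum_{j=n_0}^{n-1}a(j),\qquad S(n)=S(0,n).$$
Thus $S(n)\asymp n^{1-\mu}$ if $\mu<1$, and $S(n)\asymp\log n$ if $\mu=1$. Norms are Euclidean or operator norms, and $\|x\|_G^2=x^TGx$.

Fix an integer $\tau\ge12$. Let $\mathcal P_M$ be the class of problems with $M$ features, an arbitrary initial law and a deterministic $r_0$ that satisfy the following conditions.

- **(A1)** $\mathbb E_\pi[\varphi_0\varphi_0^T]=I$, and $\|\varphi(i)\|^2\le3M$ for all $i$.
- **(A2)** $k_{\max}:=\max_i|k(i)|\le1$ and $\|r_0\|\le1$.
- **(A3)** $d_{\rm mix}(t):=\max_i d_{TV}(\mathbb P(X_t\in\cdot\mid X_0=i),\pi)\le2^{-\lfloor t/\tau\rfloor}$ for all $t$.

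Let $\mathcal I_M\subset\mathcal P_M$ be the subclass in which the states are i.i.d. Orthonormality forces $\mathbb E_\pi\|\varphi_0\|^2=M$, so the feature bound in (A1) is within a factor of three of the smallest possible.

These problems are uniformly well conditioned. Indeed,
$$I+A=(\alpha-q)\sum_{j\ge1}q^{j-1}\mathbb E_\pi[\varphi_0\varphi_j^T],$$
and each expectation has norm at most one by Cauchy–Schwarz. Likewise $\|b\|\le1/(1-q)$. Hence
$$\|I+A\|\le\frac{\alpha-q}{1-q}\le\alpha,\qquad\|r^*\|\le\frac1{1-\alpha}.\tag{2.2}$$
In particular, the Lyapunov matrix $H$ of [4] satisfies $I\preceq H\preceq(1-\alpha^2)^{-1}I$, so the norm used there is equivalent to ours uniformly in $M$.

Throughout, $c$ and $C$ denote positive constants that may change between occurrences and depend only on $\alpha,\lambda,\varrho,\tau$ and the stepsize sequence. We take $M$ sufficiently large in terms of these data, and $o(1)$ refers to $M\to\infty$.

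**Theorem 1 (lower bounds).**

*(a) For every $\lambda\in[0,1]$, there is a problem in $\mathcal P_M$ with $r_0=0$ for which, with probability $1-o(1)$,*
$$\|r_n\|\ge\exp\big(cM^{1/(2\mu)}-CS(n)\big)\qquad\text{for all }n\ge M.$$

*(b) For every $\lambda\in[0,1)$, there is a problem in $\mathcal I_M$ for which, with probability $1-o(1)$,*
$$\|r_n\|\ge\exp\big(cM^{1-2\mu/3}-CS(n)\big)\qquad\text{for all }n\ge M.$$

**Theorem 2 (matching upper bounds).** *There is a constant $K$ with the following property. Put $n_*=\lceil KM\log^2M\rceil$. For every problem in $\mathcal P_M$, with probability at least $1-1/M$,*
$$\|r_n-r^*\|\le\exp\Big(C\Lambda-\frac{1-\alpha}2S(n_0,n)\Big)+C\sqrt{\frac M{n_0}}\log n_0\qquad\text{for all }n\ge n_0\ge n_*,$$
*where $\Lambda=M^{1/(2\mu)}$. For problems in $\mathcal I_M$, the same holds with $\Lambda=(M\log^2M)^{1-2\mu/3}$.*

We make four observations.

1. The factor $\|r_{n_0}\|_H$ in [4] cannot be replaced by a polynomial in the problem parameters. For $\mu=1$, Theorem 1(a) makes it at least $e^{c\sqrt M}$ for every $n_0\ge M$ that is polynomial in $M$.

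2. It is remarked in [4] that, for stepsizes proportional to $1/n$ and large enough $\varrho$, the norm $\|r_{n_0}\|_H$ grows polynomially in $n_0$. Estimate (3.6) below is uniform in $\varrho\ge1$. It shows that no such bound can also be polynomial in $M$ if $1\le\varrho=o(M/\log^2M)$.

3. The overshoot can be avoided. The proof of Theorem 2 shows that $O(M\log^2M)$ samples give any fixed accuracy if the algorithm accumulates $A_n,B_n,b_n$ from the start but holds $r_n=r_0$ until time $n_*$. The same number suffices for the LSTD(λ) estimate $-A_n^{-1}b_n$.

4. The restriction $\lambda<1$ in Theorem 1(b) is necessary, by Lemma 5(c).

## 3. Proof of the Main Results

We first rewrite the iteration and then prove the theorems. The lemmas they use are stated at the end of the section.

Let $F_n$ be the matrix with rows $\varphi_0^T,\dots,\varphi_n^T$, and define
$$G_n=\varrho I+F_n^TF_n,\qquad Y_n=\|r_n\|_{G_n},\qquad\Delta_n=r_{n+1}-r_n,$$
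$$v_t^n=\varphi_t^Tr_n,\qquad\xi_{n+1}=v^n_{n+1}.$$
Thus $\xi_{n+1}$ is the value predicted for the new state. Interchanging the sums in (2.1) gives
$$\Delta_n=a(n)G_n^{-1}F_n^Th^n,\tag{3.1}$$
where, for $0\le t\le n$,
$$h_t^n=-v_t^n+(\alpha-q)\sum_{d=1}^{n-t}q^{d-1}v_{t+d}^n+\alpha q^{n-t}\xi_{n+1}+\sum_{j=t}^nq^{j-t}k_j.\tag{3.2}$$
We have $\|G_n^{-1/2}F_n^T\|\le1$ and $\|F_nr_n\|\le Y_n$. Separating the term in $\xi_{n+1}$ and summing geometric series, we obtain
$$\Delta_n=\Delta_n'+\xi_{n+1}\Delta_n'',\qquad\|\Delta_n'\|_{G_n}\le Ca(n)\big(Y_n+k_{\max}\sqrt{n+1}\big),\qquad\|\Delta_n''\|_{G_n}\le Ca(n).\tag{3.3}$$
The vectors $r_n,\Delta_n',\Delta_n''$ are $\mathcal F_n$-measurable. Since $G_n\succeq\varrho I$, the bounds in (3.3) also hold for the Euclidean norms of $\Delta_n'$ and $\Delta_n''$.

**Proof of Theorem 1(a).** The states are triples $(p,i,j)$, with a phase $p\in\{1,2,3\}$ and labels $i,j\in\{1,\dots,M\}$. With $l$ a fresh uniform label, the transitions are:

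- $(1,i,j)\to(2,i,j)$;
- $(2,i,j)\to(3,i,j)$ or $(1,j,l)$, with probability $1/2$ each;
- $(3,i,j)\to(1,j,l)$.

Let $e_1,\dots,e_M$ be the standard basis and $\sigma=(5M/2-\varrho)^{1/2}$. Set
$$\varphi(1,i,j)=\sqrt\varrho\,e_j,\qquad\varphi(2,i,j)=\sigma e_i,\qquad\varphi(3,i,j)=0.$$
Take $k\equiv1$, $r_0=0$, and $X_0$ uniform among the states of phase 1. This problem is in $\mathcal P_M$ by Lemma 3. The chain forgets its labels after two cycles, but in each cycle the algorithm passes an amplified value from coordinate $i$ to coordinate $j$.

By (3.1),
$$r_{n+1}=(1-a(n))r_n+a(n)G_n^{-1}\big(\varrho r_n+F_n^T(h^n+F_nr_n)\big).$$
Here $G_n$ is diagonal and the features are nonnegative. By (3.2) and induction, $r_n\ge0$ and
$$r_{n+1}\ge(1-a(n))r_n+a(n)(1+\alpha\xi_{n+1})G_n^{-1}\varphi_n\tag{3.4}$$
coordinatewise.

Let $0=t_1<t_2<\cdots$ be the visits to phase 1, so that $t_l-t_{l-1}\le3$. Then $X_{t_l}=(1,i_{l-1},i_l)$, where $i_0,i_1,\dots$ are i.i.d. uniform labels. Let $x_l$ be coordinate $i_l$ of $r_{t_l+1}$, and put $\bar a=\sup_na(n)<1$. By (3.4), $x_1\ge a(0)/(2\sqrt\varrho)$. For $l\ge2$, (3.4) gives $\xi_{t_l+1}\ge\sigma(1-\bar a)^2x_{l-1}$, and hence
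$$x_l\ge\frac{a(t_l)\,\alpha\sigma\sqrt\varrho\,(1-\bar a)^2}{G_{t_l}(i_l,i_l)}\,x_{l-1}.\tag{3.5}$$

Call $l$ a *repeat* if $i_l\in\{i_0,\dots,i_{l-1}\}$. If $l$ is not a repeat, the denominator in (3.5) is $2\varrho$, so
$$x_l\ge c_1\sqrt{M/\varrho}\;l^{-\mu}x_{l-1},$$
with $c_1>0$ independent of $\varrho\le M$. For every $l\le M$ the denominator is at most $\varrho+5Ml/2\le4M^2$. A repeat therefore loses a further factor of at most $M^3$.

Set $J=\lfloor(c_1e^{-2}\sqrt{M/\varrho})^{1/\mu}\rfloor$. Since $\mu>1/2$, we have $J=o(M/\log^2M)$. The expected number of repeats up to $J$ is at most $J^2/M$. By Markov's inequality, with probability $1-o(1)$ there are at most $J/\log^2M$ of them. In that case
$$x_J\ge x_1e^{2(J-1)}e^{-3J/\log M}\ge x_1e^{J-2}.$$
Finally, (3.4) gives $r_{n+1}\ge(1-a(n))r_n$ at all times, and $t_J+1\le M$. Hence
$$\|r_n\|\ge\frac{a(0)}{2\sqrt\varrho}\exp\Big(J-2-\frac{S(n)}{1-\bar a}\Big)\qquad\text{for all }n\ge M.\tag{3.6}$$
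This proves (a). ∎

**Proof of Theorem 1(b).** Let $X_t=(\omega_t,u_t)$ be i.i.d. and uniform on $\{0,1\}\times\{\pm M^{-1/2}\}^M$. Set
$$\varphi_t=\begin{cases}u_t&\text{if }\omega_t=1,\\ \sqrt{2M-1}\,u_t&\text{if }\omega_t=0,\end{cases}\qquad k\equiv0,\qquad r_0=e_1.\tag{3.7}$$
This problem is in $\mathcal I_M$. We work on the event of Lemma 4, with the quantities $m\asymp M$, $\nu$, $\ell$, $D$ and the vectors $\chi_t$ given there.

For an interval $\mathcal J$ of integers, write $\mathcal E(\mathcal J)=\sum_{n\in\mathcal J}\|r_n\|^2$. Let
$$L=\ell\,\lceil\kappa M^{2\mu/3}/\ell\rceil\sim\kappa M^{2\mu/3},$$
where the constant $\kappa$ is chosen below. We claim that any two consecutive blocks $\mathcal J=[s,s+L)$ and $\mathcal J'=[s+L,s+2L)$ inside $[m+1,2m-D]$ satisfy
$$\mathcal E(\mathcal J')>2\mathcal E(\mathcal J).\tag{3.8}$$

Suppose not, and write $\mathcal E=\mathcal E(\mathcal J)$. By Lemma 4(c),
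$$\max_{n\in\mathcal J\cup\mathcal J'}\|r_n\|^2=o(\mathcal E),\qquad\sum_{t\in\mathcal J\cup\mathcal J'}\xi_t^2\le9\mathcal E.\tag{3.9}$$
In Steps 1 and 2, the constants $c,C$ do not depend on $\kappa$, although the $o(1)$ terms may. All estimates are uniform in $s$.

*Step 1: the values at recent states stay close to their first predictions.* Put
$$R=\max_{n\in\mathcal J\cup\mathcal J'}\Big(\sum_{t=s}^n(v_t^n-\xi_t)^2\Big)^{1/2}.$$
For $s\le t\le n<s+2L$, Lemma 4(a) gives
$$v_t^n-\xi_t=\varphi_t^T\Delta_{t-1}+\sum_{i=t}^{n-1}a(i)h_t^i-\varrho\chi_t^T(r_n-r_s).$$
View each of the three terms as a vector indexed by $t$. The first has norm at most $CM^{-2\nu}\sqrt{\mathcal E}$, by Lemma 4(b). The third has norm at most $2\varrho\|r_n-r_s\|=o(\sqrt{\mathcal E})$.

For the second, note that $h_t^i$ involves only $v_t^i,\dots,v_i^i$ and $\xi_{i+1}$. By (3.2) and (3.9),
$$\Big(\sum_{t=s}^i(h_t^i)^2\Big)^{1/2}\le C(R+\sqrt{\mathcal E})\qquad(s\le i\le s+2L-2).$$
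Therefore $R\le o(\sqrt{\mathcal E})+CLM^{-\mu}(R+\sqrt{\mathcal E})$. Since $LM^{-\mu}=o(1)$,
$$R=o(\sqrt{\mathcal E}).\tag{3.10}$$

*Step 2: the iterates drift steadily in one direction.* Define
$$y=\sum_{t\in\mathcal J}\omega_t\xi_{t+1}(\varphi_t+\varrho\chi_t).$$
Since $\omega_t\varphi_t=\omega_tu_t$, Lemma 4(a) and (3.9) give $\|y\|^2\le C\mathcal E$. For $s+L+D\le n\le s+2L-2$, Lemma 4(a) also gives
$$y^T\Delta_n=a(n)\sum_{t\in\mathcal J}\omega_t\xi_{t+1}h_t^n.$$
Insert (3.2) into the sum. By Cauchy–Schwarz, (3.9) and (3.10), replacing every $v_j^n$ by $\xi_j$ changes the sum by at most $CR\sqrt{\mathcal E}=o(\mathcal E)$. The terms with lag greater than $D$, including the term in $\xi_{n+1}$, contribute at most $Cq^D\mathcal E=o(\mathcal E)$ in absolute value. By Lemma 4(c), what remains is
$$\sum_{t\in\mathcal J}\omega_t\xi_{t+1}\Big(-\xi_t+(\alpha-q)\sum_{d=1}^Dq^{d-1}\xi_{t+d}\Big)=\Big(\frac{\alpha-q}2+o(1)\Big)\mathcal E.$$

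As $\lambda<1$, we have $\alpha-q>0$. So $y^Tr_n$ increases by at least $cM^{-\mu}\mathcal E$ at each of at least $L/2$ consecutive steps within $\mathcal J'$. A sequence of $p$ real numbers with increments at least $\gamma>0$ has sum of squares at least $\gamma^2p(p^2-1)/12$. Hence
$$C\mathcal E\cdot\mathcal E(\mathcal J')\ge\sum_{n\in\mathcal J'}(y^Tr_n)^2\ge cM^{-2\mu}L^3\mathcal E^2\ge c\kappa^3\mathcal E^2.$$
For a sufficiently large constant $\kappa$, this contradicts $\mathcal E(\mathcal J')\le2\mathcal E$. Fixing such a $\kappa$ proves (3.8).

There are at least $cM^{1-2\mu/3}$ consecutive blocks, and the first has $\mathcal E\ge L/4$ by Lemma 4(b). Thus some $n_1\in[m,2m]$ satisfies
$$Y_{n_1}\ge\sqrt\varrho\,\|r_{n_1}\|\ge\exp(cM^{1-2\mu/3}).\tag{3.11}$$

*Step 3: the overshoot persists.* For every $n$,
$$Y_{n+1}^2=\|r_n+\Delta_n\|_{G_n}^2+(\xi_{n+1}+\varphi_{n+1}^T\Delta_n)^2.\tag{3.12}$$
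Let $n\ge m$. If $|\xi_{n+1}|\le2Y_n$, the first term and (3.3) give $Y_{n+1}\ge(1-Ca(n))Y_n$. Otherwise, use
$$|\varphi_{n+1}^T\Delta_n|\le C\sqrt M\,a(n)(Y_n+|\xi_{n+1}|)\le\tfrac13(Y_n+|\xi_{n+1}|),$$
so that the second term gives $Y_{n+1}\ge Y_n$. Hence $Y_n\ge Y_{n_1}e^{-CS(n)}$ for all $n\ge n_1$.

For $n\ge M$, we have $\|r_n\|\ge Y_n/\|G_n\|^{1/2}\ge Y_n/(Cn)$ and $\log n\le CS(n)$. Together with (3.11), this proves (b). ∎

**Proof of Theorem 2.** We have $\frac1{2\mu}+\frac{2\mu}3\ge\frac2{\sqrt3}>\frac98$. So, for any fixed $K$,
$$M^{1/8}n_*^{1-2\mu/3}=o(M^{1/(2\mu)}).$$
Lemma 5 and Markov's inequality therefore give $\|r_{n_*}\|\le e^{C\Lambda}$ with probability at least $1-1/(2M)$, for either class.

Let $\eta=(1-\alpha)/2$ and $\epsilon_n=\sqrt{M/n}\,\log n$. For $n\ge n_*$, this sequence decreases and is at most $2/\sqrt K$. Choose $K$ large. On the event of Lemma 6, (2.2) then gives, for all $n\ge n_*$,
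$$\|I+B_n^{-1}A_n\|\le1-\eta,\qquad\|B_n^{-1}(A_nr^*+b_n)\|\le C\epsilon_n.\tag{3.13}$$
By (2.1),
$$\|r_{n+1}-r^*\|\le(1-\eta a(n))\|r_n-r^*\|+Ca(n)\epsilon_n.$$
Induction yields, for all $n\ge n_0\ge n_*$,
$$\|r_n-r^*\|\le e^{-\eta S(n_0,n)}\|r_{n_0}-r^*\|+C\epsilon_{n_0}/\eta.\tag{3.14}$$
Applying (3.14) from $n_*$ to $n_0$ gives $\|r_{n_0}-r^*\|\le e^{C\Lambda}$. Applying it from $n_0$ to $n$ completes the proof. ∎

Observation 3 follows from (3.14) for the delayed start, and from (3.13) for LSTD(λ).

### 3.1 Lemmata

The first two lemmas concern the examples.

**Lemma 3.** *The problem in the proof of Theorem 1(a) belongs to $\mathcal P_M$ whenever $0<\varrho\le M$.*

**Lemma 4.** *Consider the problem (3.7). Put $\nu=(\mu-\frac12)/3$, $\ell=\lfloor M^\nu\rfloor$ and $D=\lceil\log M\rceil$. There is an absolute constant $c_0\in(0,1/40]$ such that, with $m=\lfloor c_0M\rfloor$, the following hold together with probability $1-o(1)$.*

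*(a) The matrix with rows $u_0^T,\dots,u_{2m}^T$ has norm at most $2$. There is a matrix of norm at most $2$, with rows $\chi_0^T,\dots,\chi_{2m}^T$, such that for $t,n\le2m$,*
$$(\varphi_t+\varrho\chi_t)^T\Delta_n=a(n)h_t^n\quad(t\le n),\qquad\chi_t^T\Delta_n=0\quad(t>n).$$

*(b) For $m\le n\le2m$,*
$$\|r_n\|\ge\tfrac12,\qquad\|\Delta_n\|+|\varphi_{n+1}^T\Delta_n|\le M^{-2\nu}\|r_n\|.$$

*(c) Uniformly over $0\le d\le D$ and over intervals $\mathcal J\subset[m+1,2m-D]$ whose cardinality is a positive multiple of $\ell$,*
$$\max_{n\in\mathcal J}\|r_n\|^2\le\frac{2\mathcal E(\mathcal J)}\ell,\qquad\sum_{t\in\mathcal J}\xi_t^2\le3\mathcal E(\mathcal J),$$
$$\sum_{t\in\mathcal J}\omega_t\xi_{t+1}\xi_{t+d}=\big(\tfrac12\mathbf 1_{\{d=1\}}+o(1)\big)\mathcal E(\mathcal J).$$

The next lemma controls the iterates before the empirical matrices concentrate, and the last one controls those matrices afterwards.

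**Lemma 5.** *For all $n\ge0$:*

*(a) on $\mathcal I_M$, $\ \mathbb E\|r_n\|\le C\sqrt M\exp(Cn^{1-2\mu/3})$;*

*(b) on $\mathcal P_M$, $\ \mathbb E\|r_n\|^2\le CM\exp\big(CM^{1/(2\mu)}+CM^{1/8}n^{1-2\mu/3}\big)$;*

*(c) on $\mathcal I_M$ with $\lambda=1$, $\ \mathbb E\|r_n\|\le\sqrt{n+1}\,e^{CS(n)}$.*

**Lemma 6.** *For every problem in $\mathcal P_M$, with probability at least $1-1/(2M)$,*
$$\|A_n-A\|+\|B_n-I\|+\|b_n-b\|\le C\sqrt{M/n}\,\log n\qquad\text{for all }n\ge M\log^2M.$$

## 4. Sample Complexity

Fix $\varepsilon,\delta\in(0,1)$. The worst-case sample complexity of a class is the least integer $T$ such that every problem in the class satisfies
$$\mathbb P\big(\|r_n-r^*\|\le\varepsilon\ \text{ for all }n\ge T\big)\ge1-\delta.$$
In this section constants may also depend on $\varepsilon$, and $\widetilde\Theta$ hides powers of $\log M$.

**Corollary 1.** *As $M\to\infty$, the worst-case sample complexity of LSPE(λ) is as follows.*

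| Class | $1/2<\mu<1$ | $\mu=1$ |
|---|---|---|
| $\mathcal P_M$, $\ 0\le\lambda\le1$ | $\Theta\big(M^{1/(2\mu(1-\mu))}\big)$ | $\exp\big(\Theta(M^{1/2})\big)$ |
| $\mathcal I_M$, $\ 0\le\lambda<1$ | $\widetilde\Theta\big(M^{(3-2\mu)/(3-3\mu)}\big)$ | $\exp\big(\widetilde\Theta(M^{1/3})\big)$ |

*Proof.* Let $\Lambda_0$ be $M^{1/(2\mu)}$ for the first class and $M^{1-2\mu/3}$ for the second. For a small constant $c'>0$, take $n=\lfloor c'\Lambda_0^{1/(1-\mu)}\rfloor$ if $\mu<1$, and $n=\lfloor e^{c'\Lambda_0}\rfloor$ if $\mu=1$. Then $n\ge M$. Theorem 1 and (2.2) give
$$\|r_n-r^*\|\ge e^{c\Lambda_0/2}-(1-\alpha)^{-1}>\varepsilon$$
with probability $1-o(1)$. Hence $T>n$.

Conversely, in Theorem 2 take $n_0$ to be a sufficiently large multiple of $M\log^2M$, so that the second term is at most $\varepsilon/2$. The first term is at most $\varepsilon/2$ once $S(n_0,n)\ge C\Lambda$. This holds for all $n\ge C(n_0+\Lambda^{1/(1-\mu)})$ if $\mu<1$, and for all $n\ge n_0e^{C\Lambda}$ if $\mu=1$. ∎

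For example, stepsizes of order $n^{-3/4}$ require $\Theta(M^{8/3})$ Markov samples, or $\widetilde\Theta(M^2)$ independent samples, in the worst case.

## 5. Conclusions

A concentration bound for LSPE(λ) from some time on can be extended back to time zero. For fixed regularization and polynomially decreasing stepsizes, we have determined the cost of doing so in terms of the dimension. The cost comes from updates made before the empirical matrices have concentrated, and a delayed start removes it.

We have not tracked the dependence on $\alpha$ and $\tau$, and a logarithmic gap remains for independent samples. Constant stepsizes, as in [2, 3], lie outside the setting of [4] and are not covered here.

## Appendix A. Some Preliminaries

We use three standard results.

**Fact A.1** (matrix Bernstein inequality [14, Theorem 1.6]). Let $\Xi_i$ be finitely many independent centered $p\times p$ random matrices with $\|\Xi_i\|\le R$. Suppose that $\sum_i\mathbb E\,\Xi_i\Xi_i^T$ and $\sum_i\mathbb E\,\Xi_i^T\Xi_i$ have norm at most $V$. Then, for $x\ge0$,
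$$\mathbb P\Big(\Big\|\sum_i\Xi_i\Big\|\ge x\Big)\le2p\exp\Big(-\frac{x^2/2}{V+Rx/3}\Big).$$

**Fact A.2** (a special case of [15, Theorem 4.6.1]). There is an absolute constant $C'$ with the following property. For $p\le M$ and $x\ge0$, with probability at least $1-2e^{-x^2}$, all $p$ singular values of a $p\times M$ matrix of independent uniform signs lie within $C'(\sqrt p+x)$ of $\sqrt M$.

**Fact A.3** (Burkholder's inequality [16], combined with Minkowski's). For $p\ge2$ and martingale differences $w_1,\dots,w_\ell$,
$$\mathbb E|w_1+\dots+w_\ell|^p\le C_p\,\ell^{p/2}\max_i\mathbb E|w_i|^p.$$

## Appendix B. Technical Proofs

**Proof of Lemma 3.** The chain is irreducible. Under $\pi$, the phases have probabilities $2/5,2/5,1/5$, and the pair of labels is uniform and independent of the phase. Thus
$$\mathbb E_\pi[\varphi_0\varphi_0^T]=\frac{2(\varrho+\sigma^2)}{5M}I=I,$$
and (A1) and (A2) hold.

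Starting from phases 1, 2, 3, the probabilities of being in phase 1 six steps later are $3/8,3/8,1/2$ respectively. On this event, at least two fresh labels have been drawn, independently of the phases. So every six-step transition law dominates $3/8$ times the uniform law on phase 1. Doeblin's coupling gives
$$d_{\rm mix}(t)\le(5/8)^{\lfloor t/6\rfloor}\le2^{-\lfloor t/12\rfloor}.\qquad∎$$

**Proof of Lemma 4.** (a) Let $U$ have rows $u_0^T,\dots,u_{2m}^T$. By Fact A.2, if $c_0$ is small then its singular values lie in $[1/2,2]$ with probability $1-o(1)$. We work on this event.

Write $F_{2m}=\Omega U$, where $\Omega$ is diagonal with entries in $[1,\sqrt{2M}]$. Let $\chi_t^T$ be the rows of $\Omega^{-1}(UU^T)^{-1}U$. This matrix has norm at most $2$, and $\chi_t^T\varphi_j=\mathbf 1_{\{t=j\}}$.

For $t\le n$ we have $G_n\chi_t=\varphi_t+\varrho\chi_t$. Multiplying (3.1) by $\chi_t^TG_n$ gives the first identity. The span of $\varphi_0,\dots,\varphi_n$ is invariant under $G_n^{-1}$, so it contains $\Delta_n$. This gives the second.

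(b) For $n\le2m$, the vector $r_n-e_1$ lies in the row space of $U$. The projection of $e_1$ on that space has norm at most
$$2\|Ue_1\|=2\sqrt{(2m+1)/M}\le1/2.$$
Hence $\|r_n\|\ge1/2$. Also $\|G_n\|\le\varrho+8M$, so $Y_n\le C\sqrt M\|r_n\|$.

For any $\mathcal F_n$-measurable unit vector $x$, the variable $\varphi_{n+1}^Tx$ has conditional mean zero and conditional variance one. Hoeffding's inequality gives
$$\mathbb P\big(|\varphi_{n+1}^Tx|>z\mid\mathcal F_n\big)\le2e^{-z^2/4}.\tag{B.1}$$
By a union bound, with probability $1-o(1)$ we have $|\varphi_{n+1}^Tx|\le\|x\|\log M$ for all $n\le2m$ and all $x\in\{r_n,\Delta_n',\Delta_n''\}$. By (3.3), for $m\le n\le2m$,
$$\|\Delta_n\|+|\varphi_{n+1}^T\Delta_n|\le CM^{1/2-\mu}(\log M)^2\|r_n\|\le M^{-2\nu}\|r_n\|.$$

(c) Put $\zeta_t=\xi_t/\|r_{t-1}\|$, or $\zeta_t=\varphi_t^Te_1$ if $r_{t-1}=0$. Each of the sequences
$$\zeta_t^2-1,\qquad\omega_t-\tfrac12,\qquad\omega_t(\zeta_{t+1}^2-1),\qquad\omega_t\zeta_{t+1}\zeta_{t+d}\quad(d=0\text{ or }d\ge2)$$
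is a martingale difference sequence for a shift of $\{\mathcal F_t\}$. By (B.1) and Hölder's inequality, their moments of any fixed order are bounded uniformly in $t,d,M$.

By Fact A.3, a sum of $\ell$ consecutive terms exceeds $\ell^{3/4}$ in absolute value with probability at most $C_p\ell^{-p/4}$. Take $p=8/\nu$ and a union bound over the $O(M\log M)$ choices of starting point and $d\le D$. With probability $1-o(1)$, every interval $\mathcal J\subset[m+1,2m-D]$ of cardinality $\ell$ then satisfies
$$\frac1\ell\sum_{t\in\mathcal J}\zeta_t^2=1+o(1),\qquad\frac1\ell\sum_{t\in\mathcal J}\omega_t\zeta_{t+1}\zeta_{t+d}=\tfrac12\mathbf 1_{\{d=1\}}+o(1),\tag{B.2}$$
uniformly.

By (b), we have $\|r_n\|^2=(1+O(M^{-\nu}))\mathcal E(\mathcal J)/\ell$ for every $n\in[m,2m]$ within distance $D$ of such an interval. Also $|\zeta_t|\le\log M$ for $1\le t\le2m$. Replacing each factor $\|r_{t-1}\|$ in $\xi_t=\|r_{t-1}\|\zeta_t$ by $(\mathcal E(\mathcal J)/\ell)^{1/2}$ therefore changes the sums in (c) by $O(M^{-\nu}\log^2M)\mathcal E(\mathcal J)$. Now (B.2) proves (c) for intervals of cardinality $\ell$. Longer intervals are disjoint unions of these. ∎

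**Proof of Lemma 5.** Let $g_n=(n+1)^{-2\mu/3}$. Then
$$a(n)^2\le Cg_n^3,\qquad\frac1{n+1}\le g_n\le1,\qquad\frac{g_n}{g_{n+1}}\le1+g_n.$$
Define
$$Z_n=(n+1)+Y_n^2+\|r_n\|^2/g_n.$$
Thus $Z_0\le CM$ and $\|r_n\|^2\le g_nZ_n$. Abbreviate $g=g_n$, $a=a(n)$, $\xi=\xi_{n+1}$ and $\varphi=\varphi_{n+1}$. By (3.3),
$$\|\Delta_n\|^2+\|\Delta_n\|_{G_n}^2\le Ca^2(Z_n+\xi^2).\tag{B.3}$$
The inequality $\|x+y\|^2\le(1+g)\|x\|^2+(2/g)\|y\|^2$ gives
$$\|r_{n+1}\|_{G_n}^2\le(1+g)Y_n^2+Cg^2(Z_n+\xi^2),$$
$$\|r_{n+1}\|^2/g_{n+1}\le(1+g)^2\|r_n\|^2/g+Cg(Z_n+\xi^2).$$
Combine these with (3.12) and $n+2\le(1+g)(n+1)$. For a constant $C_0\ge1$, we obtain
$$Z_{n+1}\le(1+Cg)Z_n+C_0\xi^2+2(\varphi^T\Delta_n)^2.\tag{B.4}$$

(a) By (B.4) and the decomposition in (3.3),
$$Z_{n+1}\le\big[(1+Cg)Z_n+C_0\xi^2+4(\varphi^T\Delta_n')^2\big]\big[1+4(\varphi^T\Delta_n'')^2\big].$$
Independence gives $\mathbb E[(\varphi^Tx)^2\mid\mathcal F_n]=\|x\|^2$ for $\mathcal F_n$-measurable $x$. So the two brackets have conditional means at most $(1+Cg)Z_n$ and $1+Cg$. By Cauchy–Schwarz,
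$$\mathbb E[Z_{n+1}^{1/2}\mid\mathcal F_n]\le(1+Cg)Z_n^{1/2}.$$
Iterating and using $\sum_{j<n}g_j\le Cn^{1-2\mu/3}$ proves (a).

(b) We add a state-dependent correction to $Z_n$, as in the perturbed Lyapunov function method [17]. Let $Q_j(i)=\mathbb E[\varphi_j\varphi_j^T\mid X_0=i]$. By (A1) and (A3),
$$\|Q_j(i)\|\le1+12M2^{-j/\tau}.$$
Set $\theta=2^{1/(8\tau)}$, $j_0=\lceil\tau\log_2M\rceil$ and $\Gamma(i)=\sum_{j=1}^{j_0}\theta^jQ_j(i)$. Then $Q_1(i)\preceq\Gamma(i)\preceq CM\,I$, and
$$\begin{aligned}\theta\,\mathbb E[\Gamma(X_{n+1})\mid\mathcal F_n]&=\Gamma(X_n)-\theta Q_1(X_n)+\theta^{j_0+1}Q_{j_0+1}(X_n)\\&\preceq\Gamma(X_n)-Q_1(X_n)+CM^{1/8}I.\end{aligned}\tag{B.5}$$

Put $W_n=Z_n+C_0r_n^T\Gamma(X_n)r_n$, so that $W_0\le CM$. Since $\theta>1$ is a constant,
$$r_{n+1}^T\Gamma(X_{n+1})r_{n+1}\le\theta\,r_n^T\Gamma(X_{n+1})r_n+CM\|\Delta_n\|^2.$$
Together with (B.3), (B.4) and $\|\varphi\|^2\le3M$, this gives
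$$W_{n+1}\le(1+Cg)Z_n+C_0\xi^2+C_0\theta\,r_n^T\Gamma(X_{n+1})r_n+CMa^2(Z_n+\xi^2).$$
Now $\mathbb E[\xi^2\mid\mathcal F_n]=r_n^TQ_1(X_n)r_n\le W_n$. On taking conditional expectations, the term $-Q_1$ in (B.5) cancels $C_0\xi^2$. Hence
$$\mathbb E[W_{n+1}\mid\mathcal F_n]\le\big(1+CM^{1/8}g_n\big)\big(1+CMa(n)^2\big)W_n.$$
Finally, since $2\mu>1$,
$$\sum_{n\ge0}\log\big(1+CMa(n)^2\big)\le\int_0^\infty\log(1+CMx^{-2\mu})\,dx\le CM^{1/(2\mu)}.$$
Iterating proves (b).

(c) If $\lambda=1$, the term with coefficient $\alpha-q$ in (3.2) vanishes. The matrix $I-a\,G_n^{-1}F_n^TF_n$ is symmetric with spectrum in $[0,1]$. Therefore
$$\|r_{n+1}\|\le\|r_n\|+Ca\big(|\xi|+\sqrt{n+1}\big).$$
Since $\mathbb E[|\xi|\mid\mathcal F_n]\le\|r_n\|$, the claim follows by induction. ∎

**Proof of Lemma 6.** We truncate the trace and use blocking, as in [6], and then apply Fact A.1. Let $\psi_t=(\varphi_t^T,k_t)^T$ and $\Sigma_j=\mathbb E_\pi[\psi_0\psi_j^T]$. Then $\|\psi_t\|^2\le4M$ and $\Sigma_0\preceq2I$.

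Fix $n\ge M\log^2M$, so that $\epsilon_n=\sqrt{M/n}\log n\le2$. Choose an integer $w\asymp\log n$ with $d_{\rm mix}(w)\le n^{-8}$ and $q^w\le n^{-8}$.

For $0\le j\le w$, split $\{w,\dots,n\}$ into residue classes modulo $2w$. Each class has at most $n/w$ members. Within a class, the pairs $(X_t,X_{t+j})$ are separated from each other and from time zero by at least $w$ steps. By the Markov property, their joint law is within $n^{-7}$ in total variation of that of independent stationary pairs.

For a stationary pair, $\Xi=\psi_t\psi_{t+j}^T-\Sigma_j$ satisfies
$$\|\Xi\|\le8M,\qquad\|\mathbb E\,\Xi\Xi^T\|\le8M,\qquad\|\mathbb E\,\Xi^T\Xi\|\le8M.$$
By Fact A.1, the sum over one class has norm at most $C(\sqrt{Mn}+M\log n)$, except with probability $2n^{-7}$. Add the $2w$ classes and the first $w$ terms. Except with probability $n^{-3}$,
$$\max_{0\le j\le w}\Big\|\frac1{n+1}\sum_{t=0}^n\psi_t\psi_{t+j}^T-\Sigma_j\Big\|\le C(\epsilon_n+\epsilon_n^2)\le C\epsilon_n.\tag{B.6}$$

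The case $j=0$ bounds $B_n-I$, since $\varrho/(n+1)\le C\epsilon_n$. Next,
$$A_n=\sum_{j=0}^n\frac{q^j}{n+1}\sum_{t=0}^{n-j}\varphi_t(\alpha\varphi_{t+j+1}-\varphi_{t+j})^T,\qquad b_n=\sum_{j=0}^n\frac{q^j}{n+1}\sum_{t=0}^{n-j}\varphi_tk_{t+j}.$$
Delete the terms with $j\ge w$ here and in $A,b$, and extend the remaining inner sums to $t=n$. The total change is at most
$$CMq^w+\frac{CM}n\sum_{j\ge0}jq^j\le C\epsilon_n.$$
The remaining differences are sums of blocks of the matrices in (B.6), with geometrically decaying weights. They are therefore at most $C\epsilon_n$. A union bound over $n$ completes the proof. ∎
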